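# Learning the Error Distribution of a Multivariate System with Many Structural Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual-based methods for structural change rely on an error distribution that all regimes share. We determine how accurately this distribution can be learned, up to translation, when intercepts and slopes change often and the number, dates and sizes of the changes are unknown. The observations are independent, the dimensions are fixed, and the regressors are exogenous and uniformly non-degenerate. The error distribution is arbitrary. If every regime in a series of length $T$ is known to have at least $m\le T/\log^2T$ observations, the minimax risk in half-space Kolmogorov distance is of order $\{m\log(eT/m)\}^{-1/2}+m^{-1}$. If it is only known that there are at most $k$ changes, with $\log^2T\le k\le T^{1-\varepsilon}$, the risk is of order $\{k/(T\log k)\}^{1/2}$. Under a second moment bound, the risks in energy distance are the squares of these rates. As a by-product, the joint law of the differences of $m$ independent draws determines any distribution in fixed dimension, up to translation, within Kolmogorov distance $O(1/m)$, and this order is sharp.

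## 1. Introduction

Long economic and financial series rarely follow a single regression. The usual remedy is to let the coefficients change at unknown dates (Bai and Perron, 1998; Qu and Perron, 2007). Malo, Viitasaari, Gorskikh and Ilmonen (2018) proposed a non-parametric approach to such systems, built on the premise that the error distribution stays the same while the coefficients change. They compare and pool the residuals of different regimes with the energy statistics of Rizzo and Székely (2010). Their theory covers a fixed number of long regimes, but their motivation includes long series with many changes. There, each regime brings new parameters, and it is unclear how much the data reveal about the distribution on which the method rests.

In this paper, we answer that question for systems of fixed dimension. We have two objectives. The first is to find the best possible accuracy over all error distributions. A single regime of length $m$ suggests the rate $m^{-1/2}$, and full pooling would give $T^{-1/2}$. We show that pooling improves the first rate only by the square root of the logarithm of the number of regimes, and that the improvement stops at $m^{-1}$. The second objective is to construct an estimator that attains this limit without locating any change point.

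Residual empirical processes have been studied for a fixed regression function (Bai, 1994; Neumeyer and Selk, 2024) and for a growing number of parameters (Mammen, 1996), under regularity conditions on the errors. With many change points, attention has centred on the error variance (Müller and Stadtmüller, 1999; Hao, Niu and Xiao, 2023).

Another line of research concerns the case of known dates and no regressors. This is the classical problem of recovering a distribution from many small samples with unknown locations (Petrov, 1956; Kovalenko, 1960). Identification results restrict the zeros of characteristic functions (Kotlarski, 1967; Evdokimov and White, 2012), and convergence rates also restrict their decay (Li and Vuong, 1998; Comte and Kappus, 2015). Without such conditions identification can fail, as band-limited examples show (Yellott and Iverson, 1992; Jaming and Kolountzakis, 2003). To our knowledge, neither the size of this failure nor the minimax rate over all distributions has been determined.

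Our results differ from this literature in three respects. They are sharp over the class of all error distributions, they allow unknown dates, and they cover multivariate systems with changing slopes and changing regressor distributions. Three earlier ideas enter the construction. Polynomial weights come from work on binomial mixtures, where a rate of the same form appears (Tian, Kong and Valiant, 2017; Vinayak, Kong, Valiant and Kakade, 2019). The geometry of our regression fits is that of generalized ham-sandwich cuts (Bárány, Hubard and Jerónimo, 2008; Steiger and Zhao, 2010). Removing the effect of changes by extrapolating in the lag extends a device from the papers on variance estimation cited above.

Section 2 presents the model and Section 3 the distances. Section 4 gives the assumptions and main results, and Section 5 applies them to testing. The estimator is constructed in Section 6, and Section 7 concludes. Proofs are in Appendix A.

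## 2. Model

Consider the system

$$
y_t=\mu_j+\beta_j'x_t+u_t,\qquad t=T_{j-1}+1,\dots,T_j,
$$

where $0=T_0<T_1<\cdots$ and the last regime ends at $T\ge3$. Here $y_t,\mu_j,u_t\in\mathbb R^q$, $x_t\in\mathbb R^p$ and $\beta_j\in\mathbb R^{p\times q}$. The case $p=0$ is the mean-shift model. The dates, their number and the coefficients are unknown, and the changes may have any size.

This is the model of Malo et al. (2018) with the intercept written separately. The purpose is to estimate the common distribution $F$ of the errors. Because of the intercepts, $F$ can only be determined up to translation.

## 3. Energy distance and half-space distance

### 3.1. Distances up to translation

Let $H_{\theta,v}=\{u:\theta'u\le v\}$. For laws with finite means, and independent $u,\tilde u\sim F$ and $w,\tilde w\sim G$, the energy distance is

$$
\mathcal E(F,G)=2E|u-w|-E|u-\tilde u|-E|w-\tilde w|
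=c_q\int_{|\theta|=1}\int_{\mathbb R}\{F(H_{\theta,v})-G(H_{\theta,v})\}^2\,dv\,d\theta ; \tag{1}
$$

see Baringhaus and Franz (2004). On the line it is twice the squared $L^2$ distance between the distribution functions. Writing $G_\zeta$ for the translate of $G$ by $\zeta$, we use the losses

$$
d_K(F,G)=\inf_\zeta\sup_{\theta,v}|F(H_{\theta,v})-G_\zeta(H_{\theta,v})|,\qquad
d_E(F,G)=\inf_\zeta\mathcal E(F,G_\zeta).
$$

Both $d_K$ and $d_E^{1/2}$ satisfy the triangle inequality.

### 3.2. Sums of quantiles

Let $Q_F(\theta,a)=\inf\{v:F(H_{\theta,v})\ge a\}$. For small $\delta>0$, put

$$
a_s=\sin^2(s\delta),\qquad \sigma_s=\sin(2s\delta),\qquad
\mathcal S=\{s\in\mathbb Z:\delta^{2/3}\le s\delta\le\pi/2-\delta^{2/3}\}.
$$

Then $\sigma_s\ge\delta^{2/3}$ on $\mathcal S$. An *index* is a collection $\gamma=(\theta_i,s_i)_{i=0}^q$ with $s_i\in\mathcal S$, $\theta_i\in\mathbb R^q$ and $\sum_i\theta_i=0$. Define

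$$
W_F^{[d]}(\gamma)=\sum_{i=0}^qQ_F(\theta_i,a_{s_i+d}),\qquad d\in\{-2,-1,1\}.
$$

These sums are translation invariant. They generalize interquantile ranges, and they control both losses.

**Lemma 1.** *Let $\delta$ be sufficiently small, and suppose that $W_G^{[-2]}(\gamma)\le W_F^{[1]}(\gamma)$ for every index $\gamma$. Then $d_K(F,G)\le C\delta$. If both laws have second moment at most $2$, then also $d_E(F,G)\le C\delta^2$. Here $C$ depends only on $q$.*

## 4. Minimax rates

A *frame* consists of closed balls $A_0,\dots,A_p\subset\mathbb R^p$ and a point $x_*$ that lies in the interior of every simplex having one vertex in each ball. Centres, radii and $x_*$ are taken to be rational. We use the following assumptions.

**Assumption A1.** All the variables $x_t$ and $u_t$ are mutually independent. The errors have a common law $F$, and the regressors have a common law $P_j$ within regime $j$.

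**Assumption A2.** For a known $\kappa\in(0,1/(p+1)]$, each $P_j$ has a frame with $P_j(A_l)\ge\kappa$ for all $l$. The frame is unknown and may depend on $j$.

The first assumption puts no restriction on $F$, which may be discrete or singular and need have no moments. The second is a quantitative exclusion of multicollinearity. Every law that is not concentrated on a hyperplane satisfies it for some $\kappa$, as one sees by taking small balls around $p+1$ affinely independent support points. For $p=0$ it is void.

From now on, $c$ and $C$ are positive constants depending only on $p,q,\kappa$, and also on $\varepsilon$ in Theorem 2. The same applies to the constants in $\asymp$. For a class $\mathcal P$ of models satisfying A1 and A2, let

$$
R_K(\mathcal P)=\inf_{\hat F}\sup_{\mathcal P}E\,d_K(\hat F,F),\qquad
R_E(\mathcal P)=\inf_{\hat F}\sup_{\mathcal P:\,E|u|^2\le1}E\,d_E(\hat F,F).
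$$

### 4.1. Regimes with a minimum length

Let $\mathcal P_m$ contain the models in which every regime has at least $m$ observations, and put

$$
\rho=\frac1{\sqrt{m\log(eT/m)}}+\frac1m .
$$

**Theorem 1.** *Under A1 and A2, if $1\le m\le T/\log^2T$, then*

$$
R_K(\mathcal P_m)\asymp\rho,\qquad R_E(\mathcal P_m)\asymp\rho^2 .
$$

*Moreover, there is an estimator with $d_K(\hat F,F)\le C\rho$ with probability at least $1-T^{-2}$, uniformly over $\mathcal P_m$.*

The idea of the upper bound is as follows. Within one regime, a quantile plane can be located with error $m^{-1/2}$ on the probability scale. We attach signed weights to a family of fitted planes so that, in expectation, almost all weight falls on planes with a smaller error $1/D$. This is possible for $D\le cm$, and the weights have total size at most $C\exp(CD^2/m)$. Averaging over $T/m$ blocks controls their noise as long as $D^2\le cm\log(T/m)$. The details are in Section 6 and Appendix A.6.

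The same construction measures the failure of identification in the classical problem.

**Corollary 1.** *Let $m\ge2$. If $(u_2-u_1,\dots,u_m-u_1)$ has the same law for i.i.d. samples from $F$ and from $G$ on $\mathbb R^q$, then $d_K(F,G)\le C/m$. There are such pairs with $d_K(F,G)\ge c/m$. The constants depend only on $q$.*

### 4.2. Arbitrarily spaced change points

Let $\mathcal Q_k$ contain the models with at most $k$ change points. Regimes may now consist of a single observation.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Under A1 and A2, if $\log^2T\le k\le T^{1-\varepsilon}$, then*

$$
R_K(\mathcal Q_k)\asymp\sqrt{\frac{k}{T\log k}},\qquad R_E(\mathcal Q_k)\asymp\frac{k}{T\log k}.
$$

Both lower bounds follow from the next result. It shows that knowing the dates and the slopes would not improve the rates.

**Proposition 1.** *Let $1\le m\le T$. There are laws $F^+,F^-$ with second moments at most one, $d_K(F^+,F^-)\ge c\rho$ and $d_E(F^+,F^-)\ge c\rho^2$, with the following property. For a fixed partition into regimes of length at least $m$, zero slopes and suitable random intercepts, the two laws of the data are within total variation distance $1/50$. There is also a pair with $d_K(F^+,F^-)\ge c/m$ for which the two laws of the data coincide.*

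## 5. Non-parametric test for a change in the error distribution

Suppose that two independent periods of length $T$ each follow a model in $\mathcal P_m$, with error laws $F$ and $G$. We test the hypothesis that $G$ is a translate of $F$, so that the shape of the error distribution has not changed.

**Corollary 2.** *Under the conditions of Theorem 1, there is a test whose two error probabilities are at most $2T^{-2}$ when the alternative is $d_K(F,G)>C\rho$. When the alternative is $d_K(F,G)\ge c\rho$, the worst-case error probabilities of every test sum to at least $0.98$.*

The second statement covers, in particular, permutation tests based on the energy distance between pooled residuals.

## 6. Constructing the estimator

### 6.1. Elemental fits

To break ties, we attach an independent standard normal variable $e$ to each observation $(x,y)$. Fix a frame and $\theta\in\mathbb R^q$. A *tuple* $I=(I_0,\dots,I_p)$ consists of $p+1$ observations, where $I_l$ has its regressor in $A_l$. Let $h_I$ and $h_I^e$ be the affine functions of $x$ that interpolate $\theta'y$ and $e$ on $I$. An observation is *below* $I$ if

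$$
\theta'y-h_I(x)+\tau\{e-h_I^e(x)\}<0\quad\text{for all sufficiently small }\tau>0. \tag{2}
$$

**Lemma 2.** *(i) Let $\Pi_l$ be any law of $(x,y)$ with $x\in A_l$, and draw $I_l\sim\Pi_l$ independently. Let $V_l$ be the conditional probability, given $I$, that a new observation from $\Pi_l$ is below $I$. Then $(V_0,\dots,V_p)$ is uniform on $[0,1]^{p+1}$.*

*(ii) For each $l$, take a finite group of observations with regressors in $A_l$, and let $r_l(I)$ count those below $I$. Almost surely, for every $\theta$ and any two distinct tuples $I,I'$ from these groups, there is an $l$ with $I_l\ne I_l'$ and $r_l(I)\ne r_l(I')$.*

Part (i) is an exact probability integral transform for regression. It does not require the linear model to hold, which matters when a block contains change points.

### 6.2. Polynomial weights

Let $\eta=\{100(p+1)(q+1)\}^{-1}$. For integers $D\le n/8$, with $D$ sufficiently large, put $\lambda=D^2/n$ and $\delta=C_0/D$.

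**Lemma 3.** *For a suitable constant $C_0\ge1$ and each $s\in\mathcal S$, there are numbers $b_s(0),\dots,b_s(n)$ such that $K_s(z)=E\,b_s\{\mathrm{Bin}(n,z)\}$ is a probability density on $[0,1]$ with mass at least $1-\eta$ on $(a_{s-1},a_{s+1})$. With $b_s^*=C(D/\sigma_s)e^{16\lambda}$, they satisfy*

$$
|b_s(r)|\le b_s^*,\qquad |b_s(r+1)-b_s(r)|\le b_s^*\frac{D}{n\sigma_s}.
$$

### 6.3. The statistic for one block

The input is a frame and a sequence of $M=2(p+1)(q+1)\lceil8n/\kappa\rceil$ observations. Split the sequence into equal parts, with one *fitting part* and one *counting part* for each pair $(i,l)$, $0\le i\le q$, $0\le l\le p$. Let $N_*$ be the number of regressors of a part that lie in its ball $A_l$, and put

$$
\chi=\prod_{\text{parts}}\min\{1,(N_*-n)_+/n\}.
$$

If $\chi=0$, the statistic is zero. Otherwise retain, in each part, the first $n$ observations with regressors in $A_l$.

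Fix an index $\gamma$. For each $i$, form all tuples $I$ from the fitting parts $(i,0),\dots,(i,p)$, using the direction $\theta_i$. Let $r_l(I)$ and $r_l'(I)$ count the retained observations below $I$ in the fitting and counting parts $(i,l)$, respectively. With $w_s=1+\sigma_s(2n\delta+\sqrt{n/\eta})$, let $\nu_i$ be the signed measure that, for each $I$, places the weight

$$
\prod_{l=0}^p\frac1n\,\mathbf 1\{|r_l(I)-na_{s_i}|\le w_{s_i}\}\;b_{s_i}\{r_l'(I)\}
$$

at the point $h_I(x_*)$. The block statistic is

$$
\Psi(\gamma,v)=\chi\,(\nu_0*\cdots*\nu_q)\big((-\infty,v]\big).
$$

**Proposition 2.** *With $B=Ce^{C\lambda}$, the following hold for all $\gamma$ and $v$.*

*(i) Almost surely $|\Psi|\le B$, and changing $(x,y)$ in one observation changes $\Psi$ by at most $Bn^{-1/6}$.*

*(ii) If the input is i.i.d. from any law, then $0\le E\Psi\le1$.*

*(iii) If the input is i.i.d. from regime $j$ and $\min_lP_j(A_l)\ge\kappa/2$, then $E\Psi\ge0.95$ for $v\ge W_F^{[1]}(\gamma)$, and $E\Psi\le0.05$ for $v<W_F^{[-1]}(\gamma)$.*

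The frame is chosen from $n_0$ separate pilot observations. We take the first frame in a fixed enumeration whose balls all have empirical mass at least $3\kappa/4$, or a default frame if there is none. By the Vapnik–Chervonenkis inequality, a constant $n_0$ ensures that a pilot from regime $j$ gives $\min_lP_j(A_l)\ge\kappa/2$ with probability at least $0.99$.

### 6.4. Pooling with unknown change points

Given a block length $m$, let $N=\lfloor T/m\rfloor$ and $n=\lfloor c_1m\rfloor$, with $c_1$ so small that $M'=n_0+M\le m/4$ for large $m$. Below, $c_2$ is a small constant.

*Step 1 for Theorem 1.* Take $D=\lfloor\min\{n/8,\sqrt{c_2n\log N}\}\rfloor$. Read time modulo $T$. For $g=1,2$, apply the pilot and the block statistic to the window $t,t+g,\dots,t+g(M'-1)$, and let $\bar\Psi_g$ be the average over $t=1,\dots,T$. Put

$$
\hat\Psi=2\bar\Psi_1-\bar\Psi_2 .
$$

*Step 1 for Theorem 2.* Take $m=\lfloor T/(100k)\rfloor$ and $D=\lfloor\sqrt{c_2n\log k}\rfloor$. Form $N$ disjoint blocks of $m$ consecutive observations. In each block, use the first $n_0$ observations as the pilot. Cut the rest into consecutive cells of length $L=\lceil m^{1/24}\rceil$, discarding the remainder. Then, $M$ times, choose a cell uniformly at random and take its next unused observation, or $(0,0)$ if it is exhausted. Attach a fresh $e$ to each draw. Let $\hat\Psi$ be the average of the resulting $N$ block statistics.

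*Step 2.* The candidates are the uniform laws on $\lceil C\delta^{-4}\rceil$ points, repetitions allowed. For the energy loss, we keep only candidates with second moment at most $2$. Let $\hat F$ be a candidate $G$ such that

$$
\hat\Psi(\gamma,v)<\tfrac12\quad\text{for all }\gamma\text{ and all }v<W_G^{[-2]}(\gamma), \tag{3}
$$

or the point mass at zero if there is none. Given the frames and the cell choices, condition (3) is semialgebraic in the data and the support points. Hence $\hat F$ can be chosen measurably.

## 7. Conclusions

We have determined the minimax accuracy with which the common error distribution of a segmented system can be learned. Over all distributions, pooling many regimes gains only the square root of a logarithm. With regimes of length $m$, an uncertainty of order $1/m$ remains however long the series is. In the ranges covered, unknown dates and changing slopes cost only a constant factor.

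The estimator is meant to establish these limits, and its constants are not practical. We have not treated growing dimensions, serial dependence, or the case without a minimum regime length in which $k=T^{1-o(1)}$.

## Appendix A: Technical proofs

We use two standard facts; see Boucheron, Bousquet and Lugosi (2005, Section 3).

**(F1)** Over balls or half-spaces in fixed dimension, the empirical law of $n$ i.i.d. observations has expected uniform error at most $C/\sqrt n$.

**(F2)** Consider averages of $N$ independent terms, bounded by $B$ and indexed by a parameter. Suppose that on each sample the vector of terms takes at most $S$ values as the parameter varies. Then, with probability at least $1-e^{-t}$, all averages are within $CB\sqrt{\{\log(2S)+t\}/N}$ of their means. This follows from symmetrization and the bounded differences inequality, neither of which needs identical distributions.

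### A.1. Proof (of Lemma 1)

**Step 1: We find one translation for all directions and levels.** Consider the sets

$$
\{\zeta:\theta'\zeta\le Q_F(\theta,a_{s+1})-Q_G(\theta,a_{s-2})\},\qquad\theta\in\mathbb R^q,\ s\in\mathcal S .
$$

Suppose that $q+1$ of them have no common point. By Farkas' lemma, there are $t_i\ge0$ such that $\sum t_i\theta_i=0$ and the same combination of the right-hand sides is negative. Quantiles are positively homogeneous in $\theta$, so the index $(t_i\theta_i,s_i)$ contradicts the hypothesis.

By Helly's theorem, every finite subfamily therefore has a common point. The sets given by the positive and negative coordinate directions have compact intersection. Hence some $\zeta$ satisfies

$$
Q_{G_\zeta}(\theta,a_{s-2})\le Q_F(\theta,a_{s+1})\quad\text{for all }\theta\text{ and }s\in\mathcal S. \tag{4}
$$

**Step 2: We show that, for every half-space $H$,**

$$
|F(H)-G_\zeta(H)|\le C\big[\delta\sqrt{F(H)\{1-F(H)\}}+\delta^{4/3}\big]. \tag{5}
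$$

Let $H$ be closed, and write $F(H)=\sin^2\phi$ with $0\le\phi\le\pi/2$. If $\phi<\delta^{2/3}+2\delta$, then $F(H)\le C\delta^{4/3}$. Otherwise, take the largest $s\in\mathcal S$ with $(s+1)\delta\le\phi$. By (4), $G_\zeta(H)\ge a_{s-2}$.

If $s=\max\mathcal S$, then $1-a_{s-2}\le C\delta^{4/3}$. If not, then $\phi-(s-2)\delta<4\delta$, so that $F(H)-a_{s-2}\le4\delta(\sin2\phi+8\delta)$. In all cases $F(H)-G_\zeta(H)$ is at most the right-hand side of (5). This bound passes to open half-spaces by monotone limits, and taking complements gives (5). In particular, $d_K\le C\delta$.

**Step 3: We bound the energy distance.** By Chebyshev's inequality in the direction of $\zeta$, the bound (5) forces $|\zeta|\le8$. Hence, for $|\theta|=1$, the left-hand side of (5) at $H_{\theta,v}$ is also at most $Cv^{-2}$. The inner integral in (1) is therefore at most

$$
C\delta^2\int F(H_{\theta,v})\{1-F(H_{\theta,v})\}\,dv+C\int\min(\delta^{8/3},v^{-4})\,dv\le C\delta^2 .\qquad\square
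$$

### A.2. Proof (of Proposition 1)

Let $g$ be either the standard normal density or the density $\frac3{2\pi}(\sin u/u)^4$. Their variances are $1$ and $3/4$. Let $F^\pm$ be supported on the first coordinate axis, with densities

$$
g(u)(1\pm\sin\omega u).
$$

Both have the same second moment as $g$. Use $N=\lfloor T/m\rfloor$ regimes with lengths in $[m,2m)$, zero slopes, and any fixed regressor law satisfying A2. Draw the intercepts independently from $g$, on the same axis.

**Step 1: We compare the laws of the data.** In a regime of length $n$, the responses have density

$$
f_\pm(y)=\int\psi_y(a)H_\pm(a)\,da,\qquad
\psi_y(a)=g(a)\prod_tg(y_t-a),\qquad
H_\pm(a)=\prod_t\{1\pm\sin\omega(y_t-a)\}.
$$

The functions $H_\pm$ are non-negative trigonometric polynomials with frequencies in $\omega\mathbb Z$, and $H_-(a)=H_+(a+\pi/\omega)$. They thus have the same constant term $h_0$, which bounds the modulus of every other coefficient. With $\hat\psi_y$ denoting the Fourier transform, this gives

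$$
|f_\pm(y)-h_0\hat\psi_y(0)|\le h_0\sum_{l\ne0}|\hat\psi_y(l\omega)|.
$$

For the second choice of $g$, the transform $\hat g$ vanishes outside $[-4,4]$. So $\hat\psi_y$ vanishes outside $[-4(n+1),4(n+1)]$. Taking $\omega=Cm>8m$ gives $f_+=f_-$.

For the normal density, $|\hat\psi_y(l\omega)|=\hat\psi_y(0)\exp\{-l^2\omega^2/(2n+2)\}$. Taking $\omega=C\sqrt{m\log(eT/m)}$ makes the sum of these exponentials over $l\neq0$ at most $1/(100N)$. The total variation distance is then at most $1/(50N)$ for each regime, and at most $1/50$ in all.

**Step 2: We separate $F^+$ from all translates of $F^-$.** Translations orthogonal to the axis leave the first marginal unchanged and cannot decrease the energy distance. It therefore suffices to work on the line. Let $\Gamma(v)=F^+(-\infty,v]-F^-(-\infty,v-\zeta]$. Integrating by parts twice gives, uniformly in $v$ and $\zeta$,

$$
\Gamma(v)=\int_{v-\zeta}^vg-\frac{g(v)\cos\omega v+g(v-\zeta)\cos\omega(v-\zeta)}{\omega}+O(\omega^{-2}).
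$$

Let $v\in[0,1]$ and $\tilde v=v+\pi/\omega$, and note that $g$ is bounded below on $[-1,2]$. If $|\zeta|\ge1/\omega$, the oscillating terms in $\Gamma(v)+\Gamma(\tilde v)$ cancel up to $O(\omega^{-2})$, while the two integrals have the same sign. So $|\Gamma(v)+\Gamma(\tilde v)|\ge c/\omega$ for large $\omega$. If $|\zeta|<1/\omega$, then

$$
\Gamma(\tilde v)-\Gamma(v)=4\omega^{-1}g(v)\cos(\omega\zeta/2)\cos(\omega v-\omega\zeta/2)+O(\omega^{-2}).
$$

In both cases $\int_0^2\Gamma^2\ge c\omega^{-2}$, provided that the constant in the definition of $\omega$ is large. Thus $d_K\ge c/\omega$ and $d_E\ge c/\omega^2$. The construction with the smaller $\omega$ has $1/\omega\ge c\rho$. $\square$

### A.3. Proof (of Lemma 2)

The following observation is used twice. *A non-zero affine function has a constant strict sign on at least one ball of a frame.* Otherwise it would have a zero in each ball, and these $p+1$ zeros would be affinely independent.

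**Step 1: We prove (i).** First fix $\tau>0$ and use the response $\theta'y+\tau e$. Identify affine functions with $\mathbb R^{p+1}$. Let $\varphi_\tau$ be the $N(0,\tau^2)$ density and $\Phi$ the standard normal distribution function. Define the continuously differentiable map $V^\tau$ by

$$
V_l^\tau(h)=\int\Phi\big[\{h(x)-\theta'y\}/\tau\big]\,d\Pi_l .
$$

It is injective by the observation above. Row $l$ of its Jacobian matrix is $\int\varphi_\tau\{h(x)-\theta'y\}(1,x')\,d\Pi_l$. Let $X_I$ be the matrix with rows $(1,x_l')$, where $(x_l,y_l)$ is the observation $I_l$. By multilinearity, the Jacobian determinant equals

$$
E\Big[\det X_I\prod_l\varphi_\tau\{h(x_l)-\theta'y_l\}\Big].
$$

The determinant of $X_I$ never vanishes on the connected set $A_0\times\cdots\times A_p$, so it has constant sign. Hence the absolute Jacobian is exactly the density at $h$ of the random interpolant $h_I+\tau h_I^e$. By change of variables, $V^\tau(h_I+\tau h_I^e)$ has density one on the image of $V^\tau$. This image lies in the unit cube and must have volume one, so the vector is uniform on the cube.

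As $\tau\downarrow0$, the indicator of the inequality in (2) is eventually constant. By dominated convergence, $V^\tau(h_I+\tau h_I^e)$ converges to $(V_0,\dots,V_p)$, which is therefore uniform.

**Step 2: We prove (ii).** Almost surely, $e\ne h_I^e(x)$ for every tuple $I$ and every observation outside it. On this event, fix any $\theta$. For small $\tau$, distinct tuples have distinct perturbed interpolants, and all the comparisons (2) have stabilized.

For $I\ne I'$, one of the two interpolants, say that of $I$, is strictly larger on some ball $A_l$. Then $I_l\ne I_l'$. Every observation of group $l$ that is below $I'$ is below $I$, and so is $I_l'$. Thus $r_l(I)>r_l(I')$. $\square$

### A.4. Proof (of Lemma 3)

**Step 1: We bound Bernstein coefficients.** Let $P$ have degree at most $d\le n/2$, with $|P|\le1$ on $[0,1]$. Write $P(z)=\sum_rb(r)\binom nrz^r(1-z)^{n-r}$. We claim that

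$$
|b(r)|\le Ce^{2d^2/n}. \tag{6}
$$

Vinayak et al. (2019) prove a bound of this kind with an additional polynomial factor, which we need to avoid.

The cases $r=0,n$ are immediate. Otherwise put $\xi=r/n$, $z_1=\xi e^{\mathrm i\phi}$, $z_2=1-\xi$ and $w=2\sqrt{\xi(1-\xi)}\,|\sin(\phi/2)|$. Then $|z_1+z_2|^2=1-w^2$, and

$$
b(r)\binom nr\xi^r(1-\xi)^{n-r}=\frac1{2\pi}\int_{-\pi}^\pi e^{-\mathrm ir\phi}(z_1+z_2)^nP\Big(\frac{z_1}{z_1+z_2}\Big)d\phi .
$$

Bernstein's growth inequality states that $|P(z)|\le\max_\pm|2z-1\pm2\sqrt{z^2-z}|^d$ for complex $z$. It gives

$$
\Big|(z_1+z_2)^dP\Big(\frac{z_1}{z_1+z_2}\Big)\Big|\le\max_\pm|\sqrt{z_1}\pm\mathrm i\sqrt{z_2}|^{2d}=(1+w)^d .
$$

The integrand is therefore bounded in modulus by $\exp(dw-nw^2/4)\le\exp(2d^2/n-nw^2/8)$. So the integral is at most $Ce^{2d^2/n}\{n\xi(1-\xi)\}^{-1/2}$. By Stirling's formula, the binomial probability on the left is at least $c\{n\xi(1-\xi)\}^{-1/2}$. This proves (6).

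**Step 2: We construct the density.** Let $J(t)=\{\sin(Dt)/(D\sin t)\}^4$ be the Jackson kernel, and put

$$
\Lambda(\phi)=J(\phi-s\delta)+J(\phi+s\delta).
$$

This is an even trigonometric polynomial in $2\phi$. Hence it is a polynomial of degree less than $2D$ in $z=\sin^2\phi$. Let $K_s$ be this polynomial, normalized to have integral one on $[0,1]$.

For $\phi\in[0,\pi/2]$, put $t=|\phi-s\delta|$. We have $dz=\sin2\phi\,d\phi$, $|\sin2\phi-\sigma_s|\le2t$ and $\sin(\phi+s\delta)\ge\sin t$. The range $t\le1/D$ contributes at least $c\sigma_s/D$ to $\int\Lambda\,dz$. The range $t\ge\delta$ contributes at most

$$
C\int_\delta^\infty(Dt)^{-4}(\sigma_s+2t)\,dt\le CC_0^{-3}\sigma_s/D .
$$

Here $c$ and $C$ are absolute, so a large $C_0$ gives the required mass. Since $\Lambda\le2$, we also have $K_s\le CD/\sigma_s$.

**Step 3: We bound the derivative.** If $\sin2\phi\ge\sigma_s/2$, Bernstein's derivative inequality $|\Lambda'|\le CD$ gives $|d\Lambda/dz|\le CD/\sigma_s$.

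Otherwise, let $\phi_0\in\{0,\pi/2\}$ be the endpoint nearer to $\phi$. By symmetry, $\Lambda'(\phi_0)=0$. Between $\phi_0$ and $\phi$ we have $t\ge\sigma_s/4$, and direct differentiation gives $|\Lambda''|\le CD^2(D\sigma_s)^{-4}\le CD/\sigma_s$. Since $|\phi-\phi_0|\le\sin2\phi$, we again get $|d\Lambda/dz|\le CD/\sigma_s$. Thus $|K_s'|\le C(D/\sigma_s)^2$ on $[0,1]$.

Let $b_s$ be the Bernstein coefficients of $K_s$ in degree $n$. Those of $K_s'$ in degree $n-1$ are $n\{b_s(r+1)-b_s(r)\}$. Applying (6) to both polynomials completes the proof. $\square$

### A.5. Proof (of Proposition 2)

**Step 1: We bound the weights.** Fix $i$, and write $s=s_i$ and $U=2w_s+1$. By Lemma 2(ii), a tuple is determined by its ranks $r_0,\dots,r_p$. So at most $U^{p+1}$ tuples have non-zero weight, and the total variation of $\nu_i$ is at most $B_0=(Ub_s^*/n)^{p+1}$. As $1/\sigma_s\le D^{2/3}$,

$$
\frac{Ub_s^*}{n}\le Ce^{16\lambda}\Big(\frac{D^{5/3}}n+D\delta+\frac D{\sqrt n}\Big)\le Ce^{C\lambda}.
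$$

This proves the bound on $|\Psi|$.

**Step 2: We change one observation.** The factor $\chi$ changes by at most $1/n$. This settles the case in which either of its two values is zero. Otherwise, at most one retained observation is exchanged for another.

Suppose that the exchange is in fitting part $(i,l)$. By Lemma 2(ii), tuples with a given $l$th member are determined by their other $p$ ranks. So the removed and the inserted observation each belong to at most $U^p$ tuples of non-zero weight. For every other tuple, $r_l$ changes by at most one. Its weight can change only if, in the sample where the weight is non-zero, $r_l$ takes one of its two extreme permitted values. This concerns at most $4U^p$ tuples. Hence $\nu_i$ changes in total variation by at most

$$
6B_0/U\le 6B_0/(\sigma_s\sqrt n)\le6B_0\lambda^{1/3}n^{-1/6}.
$$

If the exchange is in a counting part, Lemma 3 bounds the change by $B_0D/(n\sigma_s)\le B_0\lambda^{5/6}n^{-1/6}$. This proves (i).

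**Step 3: We compute the expectation for i.i.d. input.** Condition on which regressors fall in their assigned balls, and suppose that $\chi>0$. The retained observations are then independent. Those assigned to $A_l$ have the conditional law $\Pi_l$ of an observation given $x\in A_l$.

Given $I$, the counts $r_l(I)$ and $r_l'(I)$ are independent, with laws $\mathrm{Bin}(n-1,V_l)$ and $\mathrm{Bin}(n,V_l)$. The conditional expectation of $\nu_i$ is thus the measure

$$
\bar\nu_i(\cdot)=E\Big[\mathbf 1\{h_I(x_*)\in\cdot\}\prod_l\Omega(V_l)K_s(V_l)\Big],\qquad
\Omega(z)=P\{|\mathrm{Bin}(n-1,z)-na_s|\le w_s\}.
$$

By Lemmas 2(i) and 3, this measure is non-negative and has mass at most one. The $\nu_i$ use disjoint parts, so

$$
E\Psi=(E\chi)\,(\bar\nu_0*\cdots*\bar\nu_q)\big((-\infty,v]\big). \tag{7}
$$

This proves (ii).

**Step 4: We locate the mass in (7).** For $z\in(a_{s-1},a_{s+1})$, we have $|z-a_s|\le2\delta\sigma_s$ and $z(1-z)\le\sigma_s^2$. Chebyshev's inequality gives $\Omega(z)\ge1-\eta$. By Lemmas 2(i) and 3, the event that all $V_l$ lie in this interval contributes mass at least $(1-\eta)^{2(p+1)}$ to $\bar\nu_i$.

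Now let the input come from regime $j$, and define the affine function $Z(x)=h_I(x)-\theta_i'(\mu_j+\beta_j'x)$. Since $u$ is independent of $x$,

$$
\int F\{u:\theta_i'u<Z(x)\}\,d\Pi_l\le V_l\le\int F\{u:\theta_i'u\le Z(x)\}\,d\Pi_l .
$$

On the above event, each ball therefore contains a point where $Z\ge Q_F(\theta_i,a_{s-1})$ and a point where $Z\le Q_F(\theta_i,a_{s+1})$. The point $x_*$ is in the convex hull of either selection. Hence

$$
Q_F(\theta_i,a_{s-1})\le h_I(x_*)-\theta_i'(\mu_j+\beta_j'x_*)\le Q_F(\theta_i,a_{s+1}).
$$

When we sum over $i$, the regression terms cancel because $\sum_i\theta_i=0$. The convolution in (7) thus gives mass at least $(1-\eta)^{2(p+1)(q+1)}\ge0.98$ to $[W_F^{[-1]}(\gamma),W_F^{[1]}(\gamma)]$. Finally, each $N_*$ is binomial with mean at least $4n$, so $E\chi\ge0.99$ for large $n$. This proves (iii). $\square$

### A.6. Proof (of Theorems 1 and 2)

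If $m$ in Theorem 1, or $T$ in Theorem 2, is below a constant, the point mass at zero satisfies the upper bounds. We may therefore assume that $m,n,N$ and $D$ are large. In both cases $N\ge\frac12\log^2T$.

Choose $c_2$ so that $B\le CN^{1/24}$. In Theorem 2 we have $\log k\le C\log m$, and we also require $B\le Cm^{1/24}$. Then $\delta\le C\rho$ in Theorem 1, and $\delta\le C\sqrt{k/(T\log k)}$ in Theorem 2.

Steps 1 and 2 establish that

$$
E\hat\Psi(\gamma,v)\ge0.8\ \text{ if }v\ge W_F^{[1]}(\gamma),\qquad
E\hat\Psi(\gamma,v)\le0.2\ \text{ if }v<W_F^{[-1]}(\gamma). \tag{8}
$$

Let $\psi_j$ be the mean of $\Psi$ when both the pilot and the input are i.i.d. from regime $j$. By Proposition 2(ii) and (iii), $\psi_j$ satisfies (8) with the constants $0.94$ and $0.06$.

**Step 1: For Theorem 1, the effect of the change points cancels exactly.** Let $n_j$ be the length of regime $j$, and count the junction of $T$ and $1$ as a boundary. Every window spans at most $m$ times, so it crosses at most one boundary.

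Regime $j$ contains exactly $n_j-g(M'-1)$ windows of lag $g$. For each boundary and each $r\in\{1,\dots,M'-1\}$, exactly $g$ windows have their first $r$ entries before the boundary and the rest after it. The law of the observations in such a window does not depend on $g$. Consequently,

$$
T\,E\bar\Psi_g=\sum_jn_j\psi_j+g\Delta,
$$

where $\Delta$ does not depend on $g$. Hence $E\hat\Psi=\sum_j(n_j/T)\psi_j$, and (8) follows.

**Step 2: For Theorem 2, the input of each block is nearly i.i.d.** Consider a block with $k'$ change points, and condition on its pilot. We couple the input with an ideal input. A draw is kept if its cell contains no change point and is not exhausted. Otherwise its $(x,y)$ is replaced by an independent draw from the average law of that cell.

Given the cell choices, the ideal draws are independent and have the average laws of their cells. Unconditionally they are therefore i.i.d. By Proposition 2(ii), the ideal statistic has mean in $[0,1]$. If $k'=0$, its mean, averaged over the pilot, is $\psi_j$.

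The cells cover at least $m/2$ observations, and $M\le m/4$. So each cell receives a binomial number of draws with mean at most $L/2$. By Chernoff's inequality, this number exceeds $L$ with probability at most $e^{-L/6}$. The expected number of replaced draws is thus at most $k'L/2+m^2e^{-L/6}$. By Proposition 2(i), the actual and ideal means differ by at most

$$
Bn^{-1/6}(k'L/2+1)\le Cm^{-1/12}(1+k').
$$

As $N\ge100k$, the average of $k'$ over the blocks is at most $0.01$. The same bound holds for the fraction of blocks with $k'>0$. Averaging gives (8).

**Step 3: We control the fluctuations uniformly.** Fix the data and the auxiliary randomness. Once the levels $s_i$ are given, all block statistics are determined by the signs of at most $T^C$ linear forms in $(\theta_0,\dots,\theta_q,v)$. These are the forms $\theta_i'y-h_I(x)$ and $\sum_ih_{I^{(i)}}(x_*)-v$, where $I^{(i)}$ is a tuple for direction $\theta_i$. In fixed dimension they have at most $T^C$ sign patterns. There are at most $T^{q+1}$ choices of levels.

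By (F2), an average of $N$ independent block statistics is therefore uniformly within

$$
CB\sqrt{\log T/N}\le CN^{1/24-1/4}\le1/12
$$

of its mean, with probability at least $1-T^{-4}$. For Theorem 2 this applies directly to $\hat\Psi$. For Theorem 1, $\bar\Psi_g$ is the mean over $t$ of the averages of the $N$ disjoint windows starting at $t,t+m,\dots,t+(N-1)m$, and we take a union bound over $t$ and $g$. In both cases,

$$
P\Big\{\sup_{\gamma,v}|\hat\Psi-E\hat\Psi|\le1/4\Big\}\ge1-T^{-2}. \tag{9}
$$

**Step 4: We bound the risks.** By (F1), some candidate $G$ is within $\delta^2$ of $F$ on all half-spaces. If $E|u|^2\le1$, Markov's inequality shows that it can also be taken to have second moment at most $2$. Since $a_{s-1}-a_{s-2}\ge\delta^2$, this candidate has $W_G^{[-2]}\le W_F^{[-1]}$. By (8), it satisfies (3) on the event in (9).

On that event, $\hat F$ therefore satisfies (3). Also, $\hat\Psi(\gamma,v)>1/2$ at $v=W_F^{[1]}(\gamma)$. It follows that $W_{\hat F}^{[-2]}(\gamma)\le W_F^{[1]}(\gamma)$ for every $\gamma$. Lemma 1 gives $d_K\le C\delta$ and, under the moment bound, $d_E\le C\delta^2$. On the complementary event the losses are bounded, and its probability is at most $T^{-2}\le\delta^2$. This proves the upper bounds.

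**Step 5: We prove the lower bounds.** Given any estimator, decide between the two mixtures of Proposition 1 by choosing the nearer of $F^+$ and $F^-$. Under one of the mixtures, this decision is wrong with probability at least $0.49$. By the triangle inequality, $R_K(\mathcal P_m)\ge c\rho$ and $R_E(\mathcal P_m)\ge c\rho^2$ for every $m\le T$.

For Theorem 2, take $m=\lceil T/k\rceil$. Then $\mathcal P_m\subset\mathcal Q_k$ and $\rho\ge c\sqrt{k/(T\log k)}$. $\square$

### A.7. Proof (of Corollaries 1 and 2)

For the upper bound in Corollary 1, we may assume that $m$ is large. Take $p=0$, $\kappa=1$, $n=\lfloor c_1m\rfloor$ and $D=\lfloor n/8\rfloor$. Since $\sum_i\theta_i=0$, the statistic $\Psi$ is unchanged by a common translation of its input. It therefore has the same mean under $F$ and $G$. Proposition 2(iii), applied to both laws at $v=W_F^{[1]}(\gamma)$, gives

$$
W_G^{[-2]}(\gamma)\le W_G^{[-1]}(\gamma)\le W_F^{[1]}(\gamma).
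$$

Lemma 1 now yields $d_K(F,G)\le C/m$. Sharpness follows from the last statement of Proposition 1 with $T=m$.

For Corollary 2, estimate $F$ and $G$ separately. Reject when $d_K(\hat F,\hat G)>2C\rho$, with $C$ as in Theorem 1. With probability at least $1-2T^{-2}$, this statistic is within $2C\rho$ of $d_K(F,G)$. This proves the first claim, with separation $4C\rho$. The second follows by applying Proposition 1 to the pairs $(F^+,F^+)$ and $(F^+,F^-)$. $\square$
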